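\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\title{A fixed-parameter algorithm for learning shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

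\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a linear combination of $k$ ReLUs, with coefficients of arbitrary sign, to error $\eps$ from noiseless standard Gaussian examples in $\R^d$. Chen and Narayanan~\cite{CN} solved it in time $(dk/\eps)^{O(k^2)}$. Later algorithms run in time $(dk/\eps)^{O(k)}$ and $2^{O(k^3)}(1/\eps)^{O(k^2)}\poly(d)$, so the exponent of $1/\eps$ still grows with $k$. We give an algorithm that runs in time $2^{O(k^3)}\cdot\poly(1/\eps)\cdot\widetilde O(d^2)$, where the degree of the polynomial is an absolute constant. The problem is therefore fixed-parameter tractable in the width alone.
\end{abstract}

\section{Introduction}

A one-hidden-layer ReLU network of width $k$ is a function
\[
f(x)\triangleq\sum_{i=1}^k\lambda_i\,\relu(\ip{u_i,x})
\]
with unit \emph{weight vectors} $u_i\in\R^d$ and real \emph{output weights} $\lambda_i$. A learner sees independent examples $(x,f(x))$, where $x$ is drawn from the standard Gaussian measure $\gamma$, and must find $\widehat f$ with $\norm{f-\widehat f}_{L_2(\gamma)}\le\eps$. The only assumption on the parameters is the usual normalization $\sum_i|\lambda_i|\le\cR$.

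Chen, Dou, Goel, Klivans and Meka~\cite{CDGKM} showed that this takes polynomial time for each fixed $k$. Chen and Narayanan~\cite{CN} lowered the runtime to $(dk\cR/\eps)^{O(k^2)}$, and Diakonikolas and Kane~\cite{DK} lowered it to $(dk\cR/\eps)^{O(k)}$. A second line of work obtains a fixed polynomial in $d$ at the price of an exponential dependence on $\cR/\eps$~\cite{CKM,DIKR}. The bound of~\cite{DIKR} is $2^{k^3\poly(\cR/\eps)}\poly(d)$.

More recently, networks with positive output weights were shown to be learnable in fully polynomial time~\cite{Zheng,DDWZ}. Liu and Yan~\cite{LY} allow $r\ge1$ negative output weights and obtain runtime $2^{O(r^3)}(\cR/\eps)^{O(r^2)}\poly(d,k)$. For unrestricted signs this is $2^{O(k^3)}(\cR/\eps)^{O(k^2)}\poly(d)$.

For unrestricted signs, each of these bounds is either exponential in $1/\eps$ or has $k$ in the exponent of $1/\eps$. Our main result removes $k$ from the exponents of both $d$ and $1/\eps$.

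\begin{theorem}\label{thm:main}
Let $d,k\ge2$ and $0<\eps<\cR$. There is an algorithm that draws $2^{O(k^3)}(\cR/\eps)^{O(1)}\cdot d$ examples, runs in time
\[
2^{O(k^3)}\,(\cR/\eps)^{O(1)}\cdot d^2\log d\,,
\]
and with probability at least $9/10$ outputs a one-hidden-layer ReLU network $\widehat f$ of width at most $k+2$ with $\norm{f-\widehat f}_{L_2(\gamma)}\le\eps$. All implied constants are absolute.
\end{theorem}

The runtime is polynomial in $d\cR/\eps$ for all $k=O(\log^{1/3}(d\cR/\eps))$. At inverse polynomial error, say $\eps=\cR/d$, the earlier bounds for unrestricted signs are polynomial only when $k=O(1)$. Correlational statistical query algorithms need time $d^{\Omega(k)}$ for this problem~\cite{DKKZ}. Like the algorithms of~\cite{CKM,DIKR,LY}, ours avoids this barrier by using statistics that are nonlinear in the label.

We do not obtain a fully polynomial algorithm. The bound of~\cite{DK} remains smaller when $k^2\gg\log(d\cR/\eps)$, and the bound of~\cite{LY} remains smaller for wide networks with few negative weights. Our proof also uses that the labels are noiseless.

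\subsection{Comparison to~\cite{CN} and~\cite{LY}}

The algorithm of~\cite{CN} extracts a low-dimensional subspace $V$ from moments of order up to $O(k^2)$ and then searches a net in $V$. The first step puts $k$ in the exponent of $d$, and both steps put it in the exponent of $1/\eps$.

The work closest to ours is~\cite{LY}, which grows $V$ one direction at a time in the manner of filtered PCA~\cite{CM,CKM}. Write $x=a+z$ with $a\in V$ and $z\perp V$. Liu and Yan observe that one can simulate the \emph{stretched} examples $(a,f(a+sz))$ with overhead $s^{\dim V}$. They also observe that any test function whose mean changes with $s$ reveals a new direction through a second moment matrix. We take this framework from them (Lemmas~\ref{lem:sample} and~\ref{lem:moment}), together with the idea of choosing a scale at which no neuron has comparable components in $V$ and $V^\perp$. Their analysis controls additive errors, so it uses stretches as large as $(1/\eps)^{\Theta(r)}$. Their tests and their final hypothesis come from grids of mesh $\poly(\eps)$ in $V$.

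We replace the additive analysis by a multiplicative one. The quantity we track is the total size of the ``boxes'' needed to cover all but a fraction $p$ of the stretched examples. A telescoping formula over $k$ wedges (Lemmas~\ref{lem:telescope} and~\ref{lem:order}) controls this quantity from both sides, with losses of roughly $2^{O(k)}$, however close the weight vectors are to one another. Our main structural result (Proposition~\ref{prop:key}) says that, unless $V$ is already good enough, for some $p$ this quantity changes by much more than these losses. The stretch needed for this is only $(2^k\log(2\cR/\eps))^{O(k)}$.

We also avoid grids. The boxes are fitted to random tuples of uncovered examples (Lemma~\ref{lem:cover}), at a cost that does not depend on how thin they are. The same boxes supply the final hypothesis.

\section{Preliminaries}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, $\norm{\cdot}$ for the Euclidean norm, and $\norm{b\wedge u}$ for the area of the parallelogram spanned by $b$ and $u$. Throughout, $V\subseteq\R^d$ is a subspace of dimension $n$, with $1\le n\le3k$. The projectors onto $V$ and $V^\perp$ are $\Pi$ and $\Pi^\perp$, and $b^\perp\triangleq\Pi^\perp b$. For an input $x$ we write $a=\Pi x$ and $z=x^\perp$. We often use that a standard normal $G$ satisfies $\Pr[|G-t_0|\le t]\le t$ and $\Pr[|G|>t]\le e^{-t^2/2}$.

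Runtime is measured in real arithmetic. We allow random draws, elementary functions, and eigendecompositions of symmetric matrices of order $O(k)$.

\paragraph{Parameters.}
By rescaling the labels we assume $\cR=1$ and $\eps<1$. For a sufficiently large absolute constant $C$, set
\begin{equation}\label{eq:params}
\omega=(\eps/2^k)^C,\quad Q=2^k\log(1/\omega),\quad \Lambda=Q^C,\quad T=\Lambda^{10k},\quad \zeta=(\omega/T)^{10},\quad L=\log(1/\zeta).
\end{equation}
The set of \emph{scales} is $\cS=\{1,\Lambda,\dots,\Lambda^{10k}\}$. Until the final runtime calculation, implied constants do not depend on $C$. Since $Ck\le Q$, we have $L=10\log(1/\omega)+100Ck\log Q\le Q^3$. Taking $C$ large ensures that each of the finitely many expressions $Q^{O(1)}$ below satisfies
\begin{equation}\label{eq:slack}
Q^{O(1)}\le\Lambda^{1/4}\qquad\text{and}\qquad Q^{O(1)}\,\omega\le\eps^3\,.
\end{equation}

\subsection{ReLU networks}

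Since $\relu(t)=(t+|t|)/2$, we can write
\begin{equation}\label{eq:net}
f(x)=\ip{w,x}+\sum_{i=1}^k\mu_i\,|\ip{u_i,x}|\,.
\end{equation}
After merging parallel terms and padding with terms of weight zero, no two $u_i$ are parallel. We call any function of this form a \emph{network}. Its \emph{cells} are the connected components of the complement of the hyperplanes $\{\ip{u_i,x}=0\}$. There are at most $2^k$ cells, and the network is linear on each. For the target $f$, put $U=\mathrm{span}(u_1,\dots,u_k)$. Then $\sum_i|\mu_i|\le1/2$, and the gradient $g_c$ of $f$ on any cell $c$ lies in $U$ and has norm at most $1$.

An \emph{ordering} of a network is a choice of the order and the signs of the $u_i$. It does not affect the function. Given an ordering, let $u_{k+1}=-u_1$, and for $i\in[k]$ define
\[
\delta_i=\tfrac12\norm{u_i-u_{i+1}},\qquad
\kappa_i(x)=\tfrac12\bigl(\sgn\ip{u_i,x}-\sgn\ip{u_{i+1},x}\bigr),\qquad
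b_i=\sum_{j\le i}\mu_ju_j-\sum_{i<j\le k}\mu_ju_j\,.
\]
The \emph{wedge} $W_i$ is the union of the cells on which $\kappa_i\ne0$. Let $c_i$ be the set of $x$ with $\ip{u_j,x}>0$ for $j\le i$ and $\ip{u_j,x}<0$ for $i<j\le k$. If $c_i$ is nonempty, then $c_i$ and $-c_i$ are cells in $W_i$, with gradients $w+b_i$ and $w-b_i$.

\begin{lemma}\label{lem:telescope}
For any ordering, the network~\eqref{eq:net} equals $\ip{w,x}+\sum_i\kappa_i(x)\ip{b_i,x}$ on every cell. Moreover $\gamma(W_i)\le\delta_i$, and $|\ip{u_i,x}|\le|\ip{u_i-u_{i+1},x}|$ on $W_i$.
\end{lemma}

\begin{proof}
The coefficient of $\mu_ju_j$ in $\sum_i\kappa_ib_i$ is $\sum_{i\ge j}\kappa_i-\sum_{i<j}\kappa_i$, which telescopes to $\sgn\ip{u_j,x}$. If $\theta$ is the angle between $u_i$ and $u_{i+1}$, then $\gamma(W_i)=\theta/\pi\le\sin(\theta/2)=\delta_i$. The last claim holds because $\ip{u_i,x}$ and $\ip{u_{i+1},x}$ have opposite signs on $W_i$.
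\end{proof}

\subsection{Stretching and moment matrices}

The two lemmas in this subsection are variants of facts from~\cite{LY}. We include their short proofs.

Let $D_s=\Pi+s\Pi^\perp$ and $f_s(x)=f(D_sx)=f(a+sz)$. For a unit vector $u$, let $u(s)=D_su/\norm{D_su}$. Then $f_s$ is a network with weight vectors $u_i(s)$. In any ordering, its vectors $w$ and $b_i$ are obtained from those of $f$ by applying $D_s$. Let $P_s$ be the law of $(a,f_s(x))\in V\times\R$ for $x\sim\gamma$.

\begin{lemma}\label{lem:sample}
For $s\ge1$, a Gaussian example of $f_s$ can be generated from an expected $s^n$ examples of $f$.
\end{lemma}

\begin{proof}
Accept $(x,f(x))$ with probability $\exp(-(s^2-1)\norm a^2/2)$, which has mean $s^{-n}$. Given acceptance, $x'=sa+z$ has law $\gamma$, and $f_s(x')=f(sx)=sf(x)$.
\end{proof}

A \emph{test} is a measurable function $\phi:V\times\R\to[0,1]$ that is $(1/\zeta)$-Lipschitz in its second argument. Its moment matrix is
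\[
M_\phi(s)\triangleq\E_{x\sim\gamma}\bigl[\phi(a,f_s(x))\,(zz^\top-\Pi^\perp)\bigr]\,.
\]

\begin{lemma}\label{lem:moment}
Let $\phi$ be a test and let $s\ge1$.
\begin{enumerate}
\item[(a)] For every unit $q\in V^\perp$, there is $\bar q\in U$ with $M_\phi(s)q=\Pi^\perp\bar q$ and $\norm{\bar q}\le s/\zeta$. In particular, $M_\phi(s)$ has rank at most $k$.
\item[(b)] We have $\Tr M_\phi(s)=\frac{\mathrm d}{\mathrm d\log s}\E_{P_s}[\phi]$, and this is a $4k$-Lipschitz function of $\log s$.
\item[(c)] The empirical estimate from $O((d+L)\zeta^{-12})$ examples of $f_s$ is within $\zeta^6$ of $M_\phi(s)$ in operator norm, with probability at least $1-\zeta^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\Psi=\phi(a,f(a+sz))$ is Lipschitz in $z$, so Gaussian integration by parts gives $M_\phi(s)q=\E[\ip{q,z}\nabla_z\Psi]$. Almost everywhere, $\nabla_z\Psi=\chi(x)\,s\,\Pi^\perp g_c$, where $c$ is the cell containing $D_sx$ and $|\chi(x)|\le1/\zeta$. Take $\bar q=s\,\E[\ip{q,z}\chi(x)g_c]$.

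(b) Let $z'$ be the projection of $z$ onto $\Pi^\perp U$, a space of dimension $j\le k$. By (a), the trace is $\E[\Psi\cdot(\norm{z'}^2-j)]$. The function $\Psi$ depends only on $(a,sz')$. Differentiating the density of $sz'$ in $\log s$ shows that the same expression is the first derivative of $\E_{P_s}[\phi]$. The second derivative is $\E[\Psi\cdot((\norm{z'}^2-j)^2-2\norm{z'}^2)]$, which is at most $4j$ in absolute value.

(c) For each unit $q\in V^\perp$, the variable $\Psi\cdot(\ip{q,z}^2-1)$ has subexponential norm $O(1)$. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^d$.
\end{proof}

\subsection{Random contraction}

We order the neurons by projecting them onto a random plane. This is a two-dimensional version of the random contraction in~\cite{CDGKM,CN}, and is related to the random line restriction in~\cite{CKMq}. We use it only in the analysis. Let $A\triangleq128\pi k^22^k$.

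\begin{lemma}\label{lem:order}
Every network has an ordering with $\delta_k\ge1/k$ and $\gamma(c_i)\ge\delta_i/A$ for all $i\in[k]$.
\end{lemma}

We call such an ordering \emph{good}.

\begin{proof}
Let $X,X'\sim\gamma$ be independent. Put $x(t)=X\cos t+X'\sin t$ and $Gu=(\ip{u,X},\ip{u,X'})\in\R^2$. As $t$ runs over $[0,2\pi)$, the expected time that $x(t)$ spends in a cell $c$ is $2\pi\gamma(c)$. By Markov's inequality, with probability at least $1/2$ this time is at most $4\pi2^k\gamma(c)$ for every cell $c$.

Next fix non-parallel $u,u'\in\{\pm u_1,\dots,\pm u_k\}$ at angle $\theta$, and let $\ell=\theta/(64k^2)$. In orthonormal coordinates where $Gu=(\rho,0)$ with $\rho>0$, we have $Gu'=(\rho\cos\theta+Z_1\sin\theta,\;Z_2\sin\theta)$. Here $\rho,Z_1,Z_2$ are independent and $Z_1,Z_2$ are standard normal. If the angle between $Gu$ and $Gu'$ is at most $\ell$, then
\[
|Z_2|\le\tan\ell\cdot(\rho\cot\theta+Z_1)\le2\ell\,(\rho/\theta+|Z_1|)\,.
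\]
This has probability at most $2\ell\,\E[\rho/\theta+|Z_1|]\le1/(8k^2)$. There are at most $2k^2$ pairs, so with probability at least $3/4$ it happens for none of them. Fix $X,X'$ for which both conclusions hold.

For each of the $2k$ vectors $u=\pm u_j$, write $\ip{u,x(t)}=\norm{Gu}\sin(t-t_u)$. The phases $t_u$ are distinct modulo $2\pi$, and $t_{-u}=t_u+\pi$. Relabel so that $u_1,\dots,u_{k+1}$ have consecutive phases $t_1<\dots<t_{k+1}=t_1+\pi$, choosing the starting point so that $\delta_k$ is the largest $\delta_i$. Since $\sum_i\delta_i\ge\frac12\norm{u_1-u_{k+1}}=1$, we get $\delta_k\ge1/k$. Finally, $x(t)\in c_i$ for $t_i<t<t_{i+1}$, and $t_{i+1}-t_i$ is the angle between $Gu_i$ and $Gu_{i+1}$. Hence $4\pi2^k\gamma(c_i)\ge t_{i+1}-t_i\ge2\delta_i/(64k^2)$.
\end{proof}

\subsection{Estimating test error}

Our candidate hypotheses have the form
\begin{equation}\label{eq:cand}
\widehat f(x)=\tfrac12\ip{h_0+h_r,x}+\tfrac12\sum_{l=1}^r\pm\,|\ip{h_l-h_{l-1},x}|\,,\qquad 1\le r\le k,\quad \norm{h_l}\le2\,.
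\end{equation}
Since $|t|=2\,\relu(t)-t$ and $t=\relu(t)-\relu(-t)$, each is a ReLU network of width at most $k+2$.

\begin{lemma}\label{lem:validate}
Suppose one of $J$ given candidates is within $\eps/2$ of $f$ in $L_2(\gamma)$. With probability at least $0.99$, the candidate with the least squared error on $O(Jk^4/\eps^4)$ fresh examples is within $\eps$ of $f$.
\end{lemma}

\begin{proof}
Every candidate has $\E[(f-\widehat f)^4]=O(k^4)$. By Chebyshev's inequality and a union bound, with probability at least $0.99$ all $J$ mean squared errors are estimated to within $\eps^2/4$.
\end{proof}

\section{Covering construction}

Both our tests and our hypotheses come from one covering procedure. A \emph{box} is a set
\[
B=\{(a,y)\in V\times\R:\ |\ip{\xi,a}|\le\sigma,\ \ |y-\ip{h,a}|\le\tau\}\,.
\]
It is specified by a unit \emph{normal} $\xi\in V$, a \emph{width} $\sigma>0$, a \emph{slope} $h\in V$ and a \emph{height} $\tau\ge0$. Its \emph{size} is $\min(\sigma,1)\cdot\tau$. A distribution on $V\times\R$ is \emph{$(p,v)$-coverable} if there are at most $2^k$ boxes, each of size at most $v$, whose union has mass at least $1-p$.

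The next lemma combines greedy covering with random sample consensus~\cite{FB} and the standard maximum-volume basis argument.

\begin{lemma}\label{lem:cover}
There is a procedure $\textsc{Cover}(s,p,v)$, for $s\ge1$, $p\in[\zeta,1]$ and $v>0$, that uses $2^{O(k^2)}\poly(1/\zeta)$ time and samples from $P_s$. It outputs at most $m=Q^{O(1)}$ boxes, each of size exactly $n(n+1)v$. If $P_s$ is $(p,v)$-coverable, then with probability at least $1-\zeta$ their union has $P_s$-mass at least $1-2p$.
\end{lemma}

\begin{proof}
Given points $(a_j,y_j)_{j=1}^n$ with the $a_j$ linearly independent, define their \emph{fitted box} as follows. The slope $h'$ solves $\ip{h',a_j}=y_j$ for all $j$. The normal $\xi'$ is a unit vector in $V$ minimizing $\sum_j\ip{\xi',a_j}^2$. The width is $\sigma'=\sum_j|\ip{\xi',a_j}|$, and the height is $\tau'=n(n+1)v/\min(\sigma',1)$.

Let $\beta=1/(2^{k+2}(n+1))$, $m=\lceil2L/\beta\rceil$ and $N_0=2^{O(k^2)}\lceil L\rceil$, with a large enough implied constant. The procedure runs $m$ rounds. In each it draws $\lceil(n+1)N_0/p\rceil$ samples and discards those in previously chosen boxes. If fewer than $(n+1)N_0$ remain, it skips the round. Otherwise it fits boxes to $N_0$ disjoint $n$-tuples of the remaining samples. It then chooses the fitted box that contains the most of $N_0$ further remaining samples.

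Suppose $P_s$ is $(p,v)$-coverable, and consider a round that starts with uncovered mass greater than $2p$. Let $P'$ be $P_s$ conditioned on being uncovered. The boxes that witness coverability contain at least half of $P'$. So one of them, $B$, with parameters $(\xi,\sigma,h,\tau)$, has $P'(B)\ge2^{-k-1}$.

Draw $(a_j,y_j)_{j=0}^n$ independently from $P'(\cdot\mid B)$. Almost surely, any $n$ of the $a_j$ are linearly independent. By symmetry, with probability at least $1/(n+1)$ the tuple $a_1,\dots,a_n$ has the largest absolute determinant among these $n$-tuples. In that case Cramer's rule gives $a_0=\sum_{j\ge1}t_ja_j$ with all $|t_j|\le1$. For the box fitted to the points $1,\dots,n$, we then have $|\ip{\xi',a_0}|\le\sigma'$ and
\[
|y_0-\ip{h',a_0}|=\Bigl|(y_0-\ip{h,a_0})-\sum_{j\ge1}t_j(y_j-\ip{h,a_j})\Bigr|\le(n+1)\tau\,.
\]
By the choice of $\xi'$ we have $\sigma'\le\sqrt n\,(\sum_{j\ge1}\ip{\xi,a_j}^2)^{1/2}\le n\sigma$, and so $\tau'\ge(n+1)\tau$. Thus the fitted box contains $(a_0,y_0)$.

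It follows that the box fitted to a tuple from $P'(\cdot\mid B)$ has expected $P'(\cdot\mid B)$-mass at least $1/(n+1)$. Its mass is therefore at least $1/(2n+2)$ with probability at least $1/(2n+2)$. A tuple from $P'$ lies in $B$ with probability at least $2^{-(k+1)n}$. Hence each tuple yields a box of $P'$-mass at least $\beta$ with probability $2^{-O(k^2)}$.

By Chernoff bounds, the following all hold except with probability $\zeta/m$. The round is not skipped, some fitted box has $P'$-mass at least $\beta$, and the masses of all fitted boxes are estimated to within $\beta/4$. The uncovered mass is then multiplied by at most $1-\beta/2$. Since $(1-\beta/2)^m\le\zeta\le p$, the lemma follows.
\end{proof}

When $v\ge\zeta$, every output box has height at least $\zeta$. The output then defines a test
\begin{equation}\label{eq:test}
\phi(a,y)=\max_{(\xi,\sigma,h,\tau)}\ \mathbf 1\bigl[|\ip{\xi,a}|\le\sigma\bigr]\cdot\min\bigl\{1,\ \relu(2-|y-\ip{h,a}|/\tau)\bigr\}\,,
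\end{equation}
where the maximum is over the output boxes and is zero if there are none. This test equals $1$ on the boxes, and it vanishes outside the same boxes with their heights doubled.

\section{Algorithm and analysis}

Algorithm~\ref{alg:main} covers the examples at each scale and uses the resulting tests to look for a direction to add to $V$. When it finds none, it covers the unstretched examples and assembles a network from the slopes of the boxes. Every step uses fresh examples, stretched as in Lemma~\ref{lem:sample}. The set $\mathcal T$ consists of the $t\in[1,T]$ for which $\log t$ is an integer multiple of $\zeta^2$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{BoxLearn}$(f,k,\eps)$}\label{alg:main}
\KwIn{Gaussian examples of $f$, width $k$, error $\eps$}
\KwOut{A ReLU network $\widehat f$ of width at most $k+2$}
Set the parameters as in~\eqref{eq:params}, and let $V$ be any line through the origin.\;
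\While{$\dim V\le3k$}{
  \For{$s\in\cS$ and powers of two $p\in[\zeta,1]$, $v\in[\zeta,1/\zeta]$}{
    Run $\textsc{Cover}(s,p,v)$ and form the test $\phi$ in~\eqref{eq:test}.\;
    For each $t\in\mathcal T$, compute an estimate $\widehat M$ of $M_\phi(t)$ by Lemma~\ref{lem:moment}(c). If $\widehat M\neq0$, find a unit $q\in V^\perp$ with $\norm{\widehat Mq}\ge\frac12\norm{\widehat M}_\op$.\label{line:est}\;
  }
  \eIf{some pair $(\widehat M,q)$ from this round has $\norm{\widehat Mq}\ge\zeta^2$}{
    $V\gets V+\mathrm{span}(\widehat Mq)$ for one such pair.\label{line:add}\;
  }{
    Run $\textsc{Cover}(1,\omega,\omega)$ and list all candidates~\eqref{eq:cand} whose vectors $h_l$ are slopes of its boxes.\label{line:final}\;
    \Return{the candidate selected as in Lemma~\ref{lem:validate}.}
  }
}
\Return{Fail}
\end{algorithm}

In \S\ref{sec:wedges} we relate box sizes to the wedges of a network, and in \S\ref{sec:scale} we find two consecutive scales between which the wedges behave simply. In \S\ref{sec:progress} we deduce that a direction is added unless $P_1$ is $(\omega,\omega)$-coverable. We bound the number of additions in \S\ref{sec:dim} and finish the proof in \S\ref{sec:final}.

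\subsection{Wedges and boxes}\label{sec:wedges}

In this subsection $F$ is any network with a fixed ordering, and $w,u_i,\delta_i,b_i,W_i$ refer to $F$. Define the seminorms
\[
\sN_i(b)\triangleq\delta_i\norm{b^\perp}+\norm{b^\perp\wedge u_i^\perp}\,.
\]
Roughly, $\sN_i(b)$ is the size of a box needed to hold the points $(a,\ip{b,x})$ for $x\in W_i$. The next two lemmas give the upper and lower bounds that we need.

\begin{lemma}\label{lem:upper}
Let $\theta>0$ and $\nu=\norm{w^\perp}+\sum_{i:\,\delta_i>\theta}\sN_i(b_i)$. Then the law of $(a,F(x))$ is $(k\theta+\zeta,\,2L^2\nu)$-coverable.
\end{lemma}

\begin{proof}
Let $\sigma_i=\delta_i+\norm{u_i^\perp}\le2$. Let $\xi_i$ be a unit vector in $V$ closest to $u_i$, so that $\norm{u_i-\xi_i}\le\sqrt2\norm{u_i^\perp}$.

Write $b_i=h_i+t_iu_i+q_i$ with $h_i\in V$ and $q_i=b_i^\perp-t_iu_i^\perp$, choosing $t_i$ as follows. If $\norm{u_i^\perp}\le\delta_i$, take $t_i=0$. Otherwise choose $t_i$ so that $q_i$ is orthogonal to $u_i^\perp$; then $|t_i|\le\norm{b_i^\perp}/\norm{u_i^\perp}$ and $\norm{q_i}=\norm{b_i^\perp\wedge u_i^\perp}/\norm{u_i^\perp}$. In both cases,
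\[
|t_i|\delta_i+\norm{q_i}\le2\,\sN_i(b_i)/\sigma_i\,.
\]

Call $x$ \emph{typical} if $|\ip{q,x}|\le L\norm q/2$ for each $q$ among the $3k+1$ vectors $w^\perp$, $q_i$, $u_i-u_{i+1}$ and $u_i-\xi_i$. This fails with probability at most $4ke^{-L^2/8}\le\zeta$. For typical $x\in W_i$, Lemma~\ref{lem:telescope} gives $|\ip{u_i,x}|\le L\delta_i$, and therefore
\begin{equation}\label{eq:typical}
|\ip{\xi_i,a}|\le L\sigma_i\qquad\text{and}\qquad|\ip{b_i,x}-\ip{h_i,a}|\le2L\,\sN_i(b_i)/\sigma_i\,.
\end{equation}

Discard the wedges with $\delta_i\le\theta$, which have total mass at most $k\theta$. For a remaining cell $c$, let $I=\{i:c\subseteq W_i\}$. This set is nonempty because $\sum_i\kappa_i(x)=\sgn\ip{u_1,x}$. Choose $j\in I$ with $\sigma_j$ smallest. Consider the box with normal $\xi_j$, width $L\sigma_j$, slope $\Pi w+\sum_{i\in I}\kappa_i(c)h_i$ and height $2L\nu/\sigma_j$. Its size is at most $2L^2\nu$. By Lemma~\ref{lem:telescope} and~\eqref{eq:typical}, it contains $(a,F(x))$ for every typical $x\in c$.
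\end{proof}

\begin{lemma}\label{lem:lower}
Let $c\subseteq W_i$ be a cell whose gradient $g$ has $\sN_i(g)>0$. Take any finite family of boxes of total size $S$. The set of $x\in c$ for which $(a,F(x))$ lies in one of the boxes has Gaussian measure at most $\zeta+2L\delta_iS/\sN_i(g)$.
\end{lemma}

\begin{proof}
As above, $|\ip{u_i,x}|\le L\delta_i$ on all of $c$ except a set of measure at most $\zeta$. Fix a box of width $\sigma$, height $\tau$ and size $v$. Let $\rho$ be the probability that $|\ip{u_i,x}|\le L\delta_i$ and $(a,\ip{g,x})$ lies in this box.

The constraint on $a$ holds with probability at most $\min(\sigma,1)$. Given $a$, the variable $\ip{g,x}$ is Gaussian with standard deviation $\norm{g^\perp}$, so $\rho\norm{g^\perp}\le v$. If $\norm{g^\perp\wedge u_i^\perp}>0$, then given $a$ the pair $(\ip{u_i,x},\ip{g,x})$ has density at most $1/(2\pi\norm{g^\perp\wedge u_i^\perp})$. This pair must lie in a rectangle of area $4L\delta_i\tau$, so $\rho\norm{g^\perp\wedge u_i^\perp}\le L\delta_iv$. Together these give $\rho\,\sN_i(g)\le2L\delta_iv$. Now sum over the boxes.
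\end{proof}

\subsection{Choosing a scale}\label{sec:scale}

Stretching multiplies $b_i^\perp$ by the stretch factor. This increases $\sN_i(b_i)$, unless the wedge narrows at the same time. We now show that only $O(k)$ scales can see a wedge narrow while its opening is near a prescribed value $\delta_*$.

\begin{lemma}\label{lem:window}
For every $\delta_*\in(0,1]$ there is $s\in\cS\setminus\{T\}$ with the following property. For all $u,u'\in\{\pm u_1,\dots,\pm u_k\}$, the function $\delta(t)=\frac12\norm{u(t)-u'(t)}$ satisfies at least one of
\[
\text{(i) }\ \delta(s)\le\delta_*/\Lambda,\qquad
\text{(ii) }\ \delta(\Lambda s)\ge\Lambda\delta_*,\qquad
\text{(iii) }\ \delta(s)\le6\,\delta(\Lambda s)\,.
\]
\end{lemma}

\begin{proof}
For each of the $2k$ vectors $u$, let $\rho_u=\norm{\Pi u}/\norm{u^\perp}\in[0,\infty]$. When $u^\perp\ne0$, let $\psi_u=\Pi u/\norm{u^\perp}$. Fix a Euclidean minimum spanning tree on the points $\psi_u$. Exclude a scale $s$ if some $\rho_u$ lies in $[s/2,\,2\Lambda s]$, or if the length of some tree edge lies in the open interval
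\begin{equation}\label{eq:band}
\bigl(s\delta_*/(2k\Lambda),\ 6\Lambda^2s\delta_*\bigr)\,.
\end{equation}
There are at most $k$ values $\rho_u$, and each excludes at most two scales. There are at most $2k-1$ edges, and each excludes at most four scales because $12k\le\Lambda$. So one of the $10k$ scales in $\cS\setminus\{T\}$ survives. Call it $s$.

Say that $u$ is \emph{near} if $\rho_u>2\Lambda s$ and \emph{far} if $\rho_u<s/2$. Every $u$ is of one of these two types. For $t\in\{s,\Lambda s\}$, the vector $u(t)$ is the normalization of
\[
r_t=\frac{\Pi u}{\norm{\Pi u}}+\frac{t\,u^\perp}{\norm{\Pi u}}\quad\text{($u$ near)},\qquad\qquad
r_t=\frac{u^\perp}{\norm{u^\perp}}+\frac{\psi_u}{t}\quad\text{($u$ far)}.
\]
In both cases the first term is a unit vector, and the second is orthogonal to it with norm at most $1/2$. Hence $1\le\norm{r_t}\le\sqrt5/2$. Define $r_t'$ from $u'$ in the same way. If $u$ and $u'$ have the same type, then
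\begin{equation}\label{eq:chart}
2\delta(t)\le\norm{r_t-r_t'}\le6\delta(t)\,.
\end{equation}
The first inequality holds because projection onto the unit ball is $1$-Lipschitz. For the second, $1/\norm{r_t}$ and $1/\norm{r_t'}$ are the lengths of the projections of $u(t)$ and $u'(t)$ onto the same subspace. So $|\norm{r_t}-\norm{r_t'}|\le\frac54\cdot2\delta(t)$, and $\norm{r_t-r_t'}\le(\frac{\sqrt5}2+\frac54)\cdot2\delta(t)$.

If both vectors are near, then $\norm{r_t-r_t'}$ is nondecreasing in $t$, and (iii) follows from~\eqref{eq:chart}.

If $u$ is near and $u'$ is far, then $\norm{\Pi u(\Lambda s)}\ge2/\sqrt5$ and $\norm{\Pi u'(\Lambda s)}\le1/\sqrt5$. So $\delta(\Lambda s)>1/6$, and (iii) holds.

If both are far, then $\norm{r_t-r_t'}^2=X^2+Y^2/t^2$, where $X\ge0$ does not depend on $t$ and $Y=\norm{\psi_u-\psi_{u'}}$. When $Y/s\le X$, \eqref{eq:chart} gives $\delta(s)\le3\sqrt2\,\delta(\Lambda s)$, and (iii) holds. Otherwise it gives $\delta(s)\le Y/s$ and $\delta(\Lambda s)\ge Y/(6\Lambda s)$. If (i) and (ii) both failed, we would have $s\delta_*/\Lambda<Y<6\Lambda^2s\delta_*$. The longest edge on the tree path from $\psi_u$ to $\psi_{u'}$ has length at least $Y/(2k)$ by the triangle inequality, and at most $Y$ by minimality of the tree. Its length would lie in~\eqref{eq:band}, contradicting the choice of $s$.
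\end{proof}

\subsection{Either $V$ suffices or some test finds a direction}\label{sec:progress}

We can now prove the main structural result.

\begin{proposition}\label{prop:key}
Suppose $P_1$ is not $(\omega,\omega)$-coverable. Then there are $s,s_*\in\cS$ and powers of two $p\in[\zeta,1]$ and $v\in[\zeta,1/\zeta]$ such that:
\begin{enumerate}
\item[(a)] $P_s$ is $(p,v)$-coverable;
\item[(b)] every finite family of boxes of total size at most $\Lambda^{1/4}v$ leaves $P_{s_*}$-mass at least $3p$ uncovered.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $t\in\cS$, fix a good ordering of $f_t$. For each $i\in[k]$ and each of the two cells $\pm c_i$ of $f_t$, consider the number $\sqrt{\delta_i}\,\sN_i(g)$. Here $g$ is the gradient on that cell, and all quantities refer to $f_t$. Suppose the largest of these numbers, over all $t$, occurs at scale $s_*$ and cell $c_*$, with $\delta_i=\delta_*$ and $\sN_i(g)=\nu_*$.

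The gradients on $\pm c_i$ are $w\pm b_i$, and $\sN_i$ is a seminorm. So $\sN_i(b_i)$ and $\sN_i(w)$ are both at most $\nu_*\sqrt{\delta_*/\delta_i}$. Using $\delta_k\ge1/k$, we find that every $f_t$ with $t\in\cS$ satisfies, in its own good ordering,
\begin{equation}\label{eq:max}
\sN_i(b_i)\le\nu_*\sqrt{\delta_*/\delta_i}\quad(i\in[k])\,,\qquad\qquad\norm{w^\perp}\le k^{3/2}\nu_*\sqrt{\delta_*}\,.
\end{equation}

\emph{Choice of $p$ and $v$.} We claim that $\nu_*\sqrt{\delta_*}>\omega^3$. Otherwise, apply Lemma~\ref{lem:upper} to $f_1$ with $\theta=\omega/(2k)$. By~\eqref{eq:max}, $P_1$ is then $(\omega,\,Q^{O(1)}\omega^{5/2})$-coverable, which contradicts the hypothesis by~\eqref{eq:slack}. The gradients of $f_{s_*}$ have norm at most $T$, so $\nu_*\le2T$. Consequently $\nu_*>\omega^3$ and $\delta_*>\omega^6/(4T^2)$. Choose powers of two with
\[
\frac{\delta_*}{10A}<p\le\frac{\delta_*}{5A}\,,\qquad\qquad
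\frac{32kL^2\nu_*}{\sqrt\Lambda}\le v<\frac{64kL^2\nu_*}{\sqrt\Lambda}\,.
\]
The preceding bounds and~\eqref{eq:slack} give $2\zeta\le p\le1$ and $\zeta\le v\le1/\zeta$.

\emph{Proof of (b).} By Lemma~\ref{lem:order}, $\gamma(c_*)\ge\delta_*/A\ge5p$. By Lemma~\ref{lem:lower} and~\eqref{eq:slack}, the part of $c_*$ that is mapped into the boxes has measure at most
\[
\zeta+2L\delta_*\Lambda^{1/4}v/\nu_*\le\zeta+128kL^3\Lambda^{-1/4}\delta_*\le2p\,.
\]

\emph{Proof of (a).} Let $s$ be the scale given by Lemma~\ref{lem:window} for $\delta_*$. We use the good ordering of $f_{\Lambda s}$ for both $f_s$ and $f_{\Lambda s}$. For $t\in\{s,\Lambda s\}$, write $\delta_i(t)$ and $\nu_i(t)$ for the values of $\delta_i$ and $\sN_i(b_i)$ for $f_t$ in this ordering.

Passing from $\Lambda s$ to $s$ divides $w^\perp$ and $b_i^\perp$ by $\Lambda$. It multiplies $u_i^\perp$ by a scalar in $(0,1]$, since $t/\norm{D_tu}$ is nondecreasing in $t$. Together with~\eqref{eq:max} at scale $\Lambda s$, this gives
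\begin{equation}\label{eq:transfer}
\nu_i(s)\le\frac1\Lambda\max\Bigl\{1,\frac{\delta_i(s)}{\delta_i(\Lambda s)}\Bigr\}\,\nu_i(\Lambda s)
\le\frac{\nu_*}\Lambda\max\Bigl\{1,\frac{\delta_i(s)}{\delta_i(\Lambda s)}\Bigr\}\sqrt{\frac{\delta_*}{\delta_i(\Lambda s)}}\,.
\end{equation}
We also have $\delta_i(s)\le\Lambda\,\delta_i(\Lambda s)$. Indeed, $u(s)$ is the normalization of $D_{1/\Lambda}u(\Lambda s)$, which has norm at least $1/\Lambda$. The map $D_{1/\Lambda}$ is a contraction, and normalization is $\Lambda$-Lipschitz on vectors of norm at least $1/\Lambda$.

Now take any $i$ with $\delta_i(s)>\delta_*/\Lambda$. The pair $u_i,u_{i+1}$ satisfies (ii) or (iii) of Lemma~\ref{lem:window}. In case (ii), \eqref{eq:transfer} gives $\nu_i(s)\le\nu_*/\sqrt\Lambda$. In case (iii) we have $\delta_i(\Lambda s)>\delta_*/(6\Lambda)$, and~\eqref{eq:transfer} gives $\nu_i(s)\le6\sqrt6\,\nu_*/\sqrt\Lambda\le15\nu_*/\sqrt\Lambda$.

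Apply Lemma~\ref{lem:upper} to $f_s$ with $\theta=\delta_*/\Lambda$. Its parameter $\nu$ is at most
\[
k^{3/2}\nu_*/\Lambda+15k\nu_*/\sqrt\Lambda\le16k\nu_*/\sqrt\Lambda\,,
\]
so the boxes have size at most $v$. The uncovered mass is at most $k\delta_*/\Lambda+\zeta\le p$.
\end{proof}

\begin{corollary}\label{cor:progress}
In the setting of Proposition~\ref{prop:key}, let $\phi$ be the test built from $\textsc{Cover}(s,p,v)$. With probability at least $1-\zeta$, there is $t\in\mathcal T$ with $\norm{M_\phi(t)}_\op\ge4\zeta^2$.
\end{corollary}

\begin{proof}
By part (a) and Lemma~\ref{lem:cover}, $\E_{P_s}[\phi]\ge1-2p$ with probability at least $1-\zeta$. The test vanishes outside boxes of total size at most $2mn(n+1)v\le\Lambda^{1/4}v$, so part (b) gives $\E_{P_{s_*}}[\phi]\le1-3p$. The two means differ by at least $p\ge\zeta$. By Lemma~\ref{lem:moment}(b), $|\Tr M_\phi(t)|\ge\zeta/\log T$ for some $t\in[1,T]$. Moving $t$ to a neighboring point of $\mathcal T$ changes the trace by at most $4k\zeta^2$. Since the rank is at most $k$, the operator norm there is at least $\zeta/(k\log T)-4\zeta^2\ge4\zeta^2$.
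\end{proof}

\subsection{$V$ stays low-dimensional}\label{sec:dim}

If the moment matrices were known exactly, each addition would lower $\dim\Pi^\perp U$ by one. Estimation errors can compound from round to round, and suppressing them over $k$ rounds would put $k$ back in the exponent of $1/\eps$. We instead allow a few extra directions and count them with a determinant.

\begin{lemma}\label{lem:dim}
If every estimate in Line~\ref{line:est} has error at most $\zeta^6$ in operator norm, then Line~\ref{line:add} is executed fewer than $3k$ times.
\end{lemma}

\begin{proof}
Let $H=\zeta^{-4}$. Let $e_j=\widehat Mq/\norm{\widehat Mq}$ be the $j$th added direction, which is orthogonal to the previous subspace. Let $\Pi_j^\perp$ be the value of $\Pi^\perp$ after $j$ additions. Since $\norm{\widehat Mq}\ge\zeta^2$, Lemma~\ref{lem:moment}(a) gives $\bar e_j\in U$ with
\[
\norm{\bar e_j}\le T\zeta^{-3}\le H\qquad\text{and}\qquad\norm{e_j-\Pi_{j-1}^\perp\bar e_j}\le1/H\,.
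\]
Consider the positive definite quadratic forms $\Gamma_j(b)=\norm{\Pi_j^\perp b}^2+H^{-4}\norm b^2$ on $U$. The difference $\Gamma_{j-1}(b)-\Gamma_j(b)=\ip{e_j,b}^2$ has rank at most one. Therefore
\[
\frac{\det\Gamma_j}{\det\Gamma_{j-1}}=\min_{b\in U\setminus\{0\}}\frac{\Gamma_j(b)}{\Gamma_{j-1}(b)}
\le\frac{\Gamma_j(\bar e_j)}{\Gamma_{j-1}(\bar e_j)}\le\frac{2H^{-2}}{(1-1/H)^2}\le\frac8{H^2}\,.
\]
On the other hand, $\det\Gamma_0\le2^k$ and $\det\Gamma_j\ge H^{-4k}$. After $3k$ additions we would have $H^{-4k}\le2^k(8/H^2)^{3k}$, that is, $H\le32$. This is false.
\end{proof}

\subsection{Putting everything together}\label{sec:final}

It remains to turn a cover of $P_1$ into a network. We recover clusters of neurons from differences of gradients, as the query algorithm of~\cite{CKMq} does.

\begin{lemma}\label{lem:assemble}
Suppose at most $m$ boxes, each of size $n(n+1)\omega$, cover all but $2\omega$ of $P_1$. Then some candidate~\eqref{eq:cand} built from their slopes is within $\eps/2$ of $f$ in $L_2(\gamma)$.
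\end{lemma}

\begin{proof}
Let $\alpha=\eps/(8kA)\ge4\omega$, and let $c$ be a cell of $f$ with $\gamma(c)\ge\alpha$. Some box $(\xi,\sigma,h,\tau)$ contains $(a,f(x))$ for a subset of $c$ of measure at least $\alpha/(2m)$. This forces $\min(\sigma,1)\ge\alpha/(2m)$, and so $\tau\le2mn(n+1)\omega/\alpha$. On this subset $|\ip{g_c-h,x}|\le\tau$. Gaussian anticoncentration and~\eqref{eq:slack} now give
\begin{equation}\label{eq:slope}
\norm{g_c-h}\le2m\tau/\alpha\le Q^{O(1)}\omega/\eps^2\le\eps/(8k)\,.
\end{equation}

Fix a good ordering of $f$. Let $i_1<\dots<i_r=k$ be the indices with $\delta_i\ge\eps/(8k)$, and put $i_0=0$ and $I_l=\{i_{l-1}+1,\dots,i_l\}$. Let $g_0=w-b_k$ and $g_l=w+b_{i_l}$ for $l\in[r]$. These are the gradients on $-c_k,c_{i_1},\dots,c_{i_r}$, and each of these cells has measure at least $\alpha$. They satisfy
\[
\tfrac12(g_0+g_r)=w\,,\qquad\qquad\tfrac12(g_l-g_{l-1})=\sum_{j\in I_l}\mu_ju_j\,.
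\]
For $j\in I_l$ we have $\norm{u_j-u_{i_l}}\le\eps/4$. Put $\bar\mu_l=\sum_{j\in I_l}\mu_j$. For any vectors $b,b'$, the functions $|\ip{b,\cdot}|$ and $|\ip{b',\cdot}|$ are within $\norm{b-b'}$ of each other in $L_2(\gamma)$. Hence both
\[
\sum_{j\in I_l}\mu_j|\ip{u_j,\cdot}|\qquad\text{and}\qquad\pm\tfrac12|\ip{g_l-g_{l-1},\cdot}|
\]
are within $\frac\eps4\sum_{j\in I_l}|\mu_j|$ of $\bar\mu_l|\ip{u_{i_l},\cdot}|$. Here the sign is that of $\bar\mu_l$, and is arbitrary if $\bar\mu_l=0$.

Since $\sum_j|\mu_j|\le1/2$, the function~\eqref{eq:cand} with $h_l=g_l$ and these signs is within $\eps/4$ of $f$. Replace each $g_l$ by the slope from~\eqref{eq:slope}, which has norm at most $2$. This adds an error of at most $(k+1)\eps/(8k)\le\eps/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $3k$ rounds, and each estimates $O(kL^2|\mathcal T|)\le\zeta^{-3}$ matrices. We find each $q$ in Line~\ref{line:est} by $O(\log d+L)$ steps of the power method from a random start, which succeeds with probability at least $1-\zeta^4$. By a union bound, the following all hold with probability $1-O(k\zeta)$:
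\begin{itemize}
\item Every estimate has error at most $\zeta^6$, and every run of the power method succeeds.
\item The conclusion of Corollary~\ref{cor:progress} holds in every round in which $P_1$ is not $(\omega,\omega)$-coverable.
\item The call in Line~\ref{line:final} covers all but $2\omega$ of $P_1$ if $P_1$ is $(\omega,\omega)$-coverable.
\end{itemize}

On this event, Lemma~\ref{lem:dim} shows that the algorithm reaches Line~\ref{line:final} with $\dim V\le3k$. In that round $P_1$ is $(\omega,\omega)$-coverable. Otherwise some pair would have $\norm{\widehat Mq}\ge(4\zeta^2-\zeta^6)/2\ge\zeta^2$, and a direction would have been added. There are at most $k(2m)^{k+1}=Q^{O(k)}$ candidates, and by Lemma~\ref{lem:assemble} one of them is within $\eps/2$ of $f$. By Lemma~\ref{lem:validate}, the output is within $\eps$ of $f$ with probability at least $0.99$.

We turn to the cost, and from now on absorb $C$ into the implied constants. Each stretched example uses at most $T^{3k}$ original examples in expectation. Projecting an example takes time $O(dk)$. We never form $\widehat M$ explicitly: if it averages $N$ examples, then applying it to a vector takes time $O((N+k)d)$. The expected number of examples is therefore at most $Bd$, and the expected time is at most $Bd^2\log d$, where
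\[
B=2^{O(k^2)}\,T^{3k}\,\zeta^{-O(1)}=Q^{O(k^2)}\,\omega^{-O(1)}=2^{O(k^3)}\,(\log(1/\omega))^{O(k^2)}\,\omega^{-O(1)}\,.
\]
For every positive integer $j$ we have $(\log(1/\omega))^j\le j!/\omega$. Taking $j=O(k^2)$ gives
\[
B\le2^{O(k^3)}\,\omega^{-O(1)}=2^{O(k^3)}\,(1/\eps)^{O(1)}\,.
\]
Finally, stop the algorithm if either resource exceeds $100$ times its expected bound. This adds at most $0.02$ to the failure probability, which stays below $1/10$. Undoing the rescaling replaces $1/\eps$ by $\cR/\eps$.
\end{proof}

\begin{remark}
The exponent $k^3$ comes only from the overhead $T^{\dim V}$ of stretching, and it is a product of three factors of $k$. The ratio $\Lambda$ must exceed a power of the number of cells, Lemma~\ref{lem:window} uses $O(k)$ scales, and $V$ has dimension $O(k)$. Apart from this overhead, the cost is $2^{O(k^2)}\poly(\cR/\eps)\cdot\widetilde O(d^2)$. We do not know whether $2^{O(k)}\poly(d\cR/\eps)$ time, or fully polynomial time, is achievable.
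\end{remark}

\end{document}
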